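# A Short Proof of Causal Effect Identification with a Single Agnostic Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

One proxy of a latent confounder can be enough to recover a causal effect in a linear non-Gaussian model, even when its links to the treatment and the outcome are unknown. Li and Liu (NeurIPS 2026) gave an algorithm for this setting and proved that it returns the effect when the effect is identifiable and reports unidentifiability otherwise. Their proof examines the eight possible causal structures and excludes 25 combinations of a structure with a step of the algorithm. We prove the same theorem, for the same algorithm, by counting noises. The model has four noises, and every nonzero linear combination of the observed variables contains at least two. Hence two independent combinations split the noises into two pairs. This gives the constraints of the algorithm one meaning in all eight structures, after which each step is verified in a few lines. Beyond elementary facts, we use only the Darmois–Skitovitch theorem. The proof also dispenses with one of the three original assumptions.

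## 1 Introduction

When a treatment $T$ and an outcome $O$ have an unobserved common cause $L$, regression does not recover the effect of $T$ on $O$. A proxy $Z$ of $L$ can remove the bias. Classical methods need two proxies or a known measurement mechanism [2, 3]. In the latent variable linear non-Gaussian acyclic model (lvLiNGAM) [4], one proxy suffices if it occupies a suitable known position in the graph [5, 6].

Li and Liu [1] allow the proxy to be *agnostic*: its edges to and from $T$ and $O$ are unrestricted and unknown. Their main theorem [1, Thm. 7] states that a sequence of five tests finds the effect whenever it is identifiable, and otherwise says that it is not. Their proof, the only one we know of, consists of five lemmas, six theorems and five corollaries. It computes the roots of a quadratic in the cumulants and selects valid roots structure by structure. It then shows that each test rejects every structure that comes later in the list. This last part covers $7+6+5+4+3=25$ combinations, grouped into 15 cases.

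In this paper, we argue from the success of a test directly to the correctness of its output, without fixing a structure. The main tool is a lemma that translates the two kinds of constraint in the algorithm into a statement about which variables contain which noises. The whole proof consists of three short lemmas, one paragraph per test, an explicit choice of parameters, and the standard exchange of two noises. It needs no root computation, no criterion on non-intersecting paths, and no list of exclusions. No result of [1] is assumed.

## 2 Preliminary

### § lvLiNGAM

All the structures considered in [1, Sec. 3] are instances of one system:

$$
\begin{aligned}
L&=\epsilon_L, & T&=\alpha L+pZ+\epsilon_T,\\
O&=\beta L+\tau T+qZ+\epsilon_O,\qquad & Z&=\gamma L+rT+sO+\epsilon_Z .
\end{aligned}\tag{1}
$$

The four noises are independent and centered, and only $(T,O,Z)$ is observed. An edge is present when its coefficient is nonzero. We require $\alpha\beta\gamma\tau\ne0$, and acyclicity amounts to

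$$pr=ps=qs=0.\tag{2}$$

This leaves eight structures, labelled as in [1, Fig. 3].

| Structure | (a) | (b) | (c) | (d) | (e) | (f) | (g) | (h) |
|---|---|---|---|---|---|---|---|---|
| Nonzero among $p,q,r,s$ | none | $p$ | $q$ | $s$ | $p,q$ | $r$ | $q,r$ | $r,s$ |

A linear combination of the variables has a unique expansion in the noises. It *contains* a noise whose coefficient is nonzero, and *avoids* the others. Let $m_{VX}$ be the coefficient of $\epsilon_X$ in the variable $V$, so that $m_{VV}=1$. The causal effect of $T$ on $O$ is $m:=m_{OT}=\tau+qr$. Consequently,

$$O-\lambda T\text{ avoids }\epsilon_T\iff\lambda=m.\tag{3}$$

**Assumption 1.** The coefficients of the edges that are present are algebraically independent over $\mathbb Q$. That is, no nonzero polynomial with rational coefficients vanishes at them.

**Remark 1.** The coefficient $m_{VX}$ is a sum of distinct monomials, one for each directed path from $X$ to $V$. Thus $V$ contains exactly the noises of its ancestors, itself included. In particular, $T$, $O$ and $Z$ all contain $\epsilon_L$, and $T$ avoids $\epsilon_O$. We use these facts freely.

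### § Cumulant

**Assumption 2.** Each noise $\epsilon_k$ has a finite fourth moment and a nonzero fourth cumulant $\kappa_k$.

The noises are therefore non-Gaussian, with variances $0<\sigma_k^2<\infty$. For $a+b=4$, let $C_{a,b}(X,Y)$ be the joint cumulant of $a$ copies of $X$ and $b$ copies of $Y$. If $X=\sum_kx_k\epsilon_k$ and $Y=\sum_ky_k\epsilon_k$, then multilinearity and independence give

$$\operatorname{Cov}(X,Y)=\sum_kx_ky_k\sigma_k^2,\qquad C_{a,b}(X,Y)=\sum_kx_k^ay_k^b\kappa_k.\tag{4}$$

**Definition 1** (Cumulant constraint [1, 8]). $\mathsf K(X,Y)$ means that $C_{3,1}(X,Y)\,C_{1,3}(X,Y)=C_{2,2}(X,Y)^2$.

Li and Liu make a third assumption. Our results hold with or without it.

**Assumption 3.** For each variable $V$ and each set $S$ of ancestors of $V$ with $V\in S$, the sum $\sum_{X\in S}m_{VX}^4\kappa_X$ is nonzero.

### § Independence

**Darmois–Skitovitch Theorem** [7]. *Let $e_1,\dots,e_n$ be independent nonconstant random variables. If $\sum_k x_ke_k$ and $\sum_k y_ke_k$ are independent, then each $e_k$ with $x_ky_k\ne0$ is Gaussian.*

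In our model, two linear combinations are thus independent exactly when they contain no common noise.

**Definition 2** (Independence constraint [1, 9]). $\mathsf I(U,V,W)$ means that $\operatorname{Cov}(U,W)$ and $\operatorname{Cov}(V,W)$ are nonzero, and that $\operatorname{Cov}(V,W)\,U-\operatorname{Cov}(U,W)\,V$ is independent of $W$.

## 3 Main Results

We call $m$ *identifiable* if all models (1) that satisfy the assumptions in force and produce the given distribution of $(T,O,Z)$ have the same effect. Define

$$
g(U,W)=\operatorname{sgn}\big(\operatorname{Cov}(U,W)\big)\sqrt{\frac{C_{3,1}(U,W)}{C_{1,3}(U,W)}},\qquad
f(U,V,W)=\frac{\operatorname{Cov}\big(U-g(U,W)W,\;V\big)}{\operatorname{Cov}\big(U-g(U,W)W,\;U\big)}.
$$

The following is Algorithm 1 of [1]. We have only reordered arguments, using that $\mathsf K$ is symmetric and that $\mathsf I$ is symmetric in its first two arguments.

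**Algorithm 1** (Li and Liu). Return the output of the first step whose condition holds. If there is no such step, report that $m$ is unidentifiable.

| Step | Triple $(U,V,W)$ | Condition | Output |
|---|---|---|---|
| 1 | $(T,\ O,\ Z)$ | $\mathsf I(U,V,W)$ | $f(U,V,W)$ |
| 2 | $(Z,\ T,\ O-\lambda T)$ | $\mathsf I(U,V,W)$ and $\mathsf K(V,W)$, for exactly one $\lambda$ | $\lambda$ |
| 3 | $(Z,\ O-\lambda T,\ T)$ | $\mathsf I(U,V,W)$ and $\mathsf K(V,W)$, for some $\lambda$ | $\lambda$ |
| 4 | $(T,\ O,\ Z-\lambda O)$ | $\mathsf I(U,V,W)$ and $\mathsf K(V,W)$, for some $\lambda$ | $f(U,V,W)$ |
| 5 | $(T-\lambda_1Z,\ O-\lambda_2Z,\ Z)$ | $\mathsf I(U,V,W)$, $\mathsf K(U,W)$ and $\mathsf K(V,W)$, for some $\lambda_1,\lambda_2$ | $f(U,V,W)$ |

### 3.1 High-level Intuition

Let $\mathcal H$ be the linear span of $T,O,Z$. Moving the observed parents in Eq. (1) to the left shows that $\mathcal H$ has the basis

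$$\alpha\epsilon_L+\epsilon_T,\qquad\beta\epsilon_L+\epsilon_O,\qquad\gamma\epsilon_L+\epsilon_Z.\tag{5}$$

The coefficients $p,q,r,s$ do not appear here. Whatever we prove about $\mathcal H$ therefore holds in all eight structures.

Each nonzero member of $\mathcal H$ contains at least two of the four noises. The independence constraint exhibits two independent members, one of which is $W$. So $W$ contains exactly two noises. The cumulant constraint then says that $V$ contains just one of them. This leads to the following pattern.

**Definition 3** (Isolated triple). A triple $(U,V,W)$ is *isolated* if $W$ contains exactly two noises, of which one is contained in both $U$ and $V$ and the other in neither. We call them the *shared* noise and the *private* noise, respectively.

Lem. 2 in App. A shows that, in each of Steps 2–5, **the constraints hold if and only if the triple is isolated.**

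Step 3 shows how this is used. There $W=T$, so the two noises are $\epsilon_L$ and $\epsilon_T$. Since $U=Z$ contains $\epsilon_L$, the private noise is $\epsilon_T$. Hence $V=O-\lambda T$ avoids $\epsilon_T$, which means that $\lambda=m$.

### 3.2 Detailed Analysis

Asmps. 1 and 2 hold throughout. The proofs are in App. B.

#### § Correctness of each step

No step relies on the failure of the earlier ones.

**Theorem 1.** *If the condition of any step holds, then $r=0$. Moreover, for every choice of parameters satisfying its constraints, the output of that step is well defined and equals $m$.*

#### § Identifiability

It remains to consider the edge $T\to Z$. When it is absent, the last two steps already cover every case.

**Theorem 2.** *If $r=0$, then the condition of Step 4 or of Step 5 holds.*

When it is present, $\epsilon_L$ and $\epsilon_T$ can exchange roles.

**Theorem 3.** *If $r\neq0$, then another model has the same structure and the same distribution of $(T,O,Z)$, but a different effect. It satisfies Asmps. 1 and 2, and it satisfies Asmp. 3 if the original model does.*

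#### § Identification algorithm

Together, these statements give the main theorem of [1].

**Theorem 4.** *Under Asmps. 1 and 2, with or without Asmp. 3, Alg. 1 returns $m$ when $m$ is identifiable and reports unidentifiability when it is not. More precisely:*

1. *If $r=0$, it returns $m$, and $m$ is identifiable even if the structure is unknown.*
2. *If $r\ne0$, it reports unidentifiability, and $m$ is unidentifiable even if the structure is known.*

## 4 Extensions

The argument has two further consequences, proved in App. C. Neither is needed for Thm. 4.

### 4.1 Recovering the Causal Structure

Li and Liu determine the structure on the way to their theorem [1, Cors. 1–5]. We recover this information afterwards, by describing exactly when each test succeeds.

**Corollary 1.** *The conditions of the five steps hold precisely in the following cases.*

| Step 1 | Step 2 | Step 3 | Step 4 | Step 5 |
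|---|---|---|---|---|
| $p=q=r=s=0$ | $q=r=s=0$ | $p=r=s=0$ | $p=q=r=0$ | $r=s=0$ |

*Hence Alg. 1 stops at Steps 1–5 exactly in structures (a)–(e), respectively.*

### 4.2 Zero Causal Effect

The guarantees in [1] require the edge $T\to O$, and its authors list the case of a zero effect as a limitation. Our proof that the outputs are correct does not use this edge.

**Corollary 2.** *Thms. 1 and 2 remain true for $\tau=0$, provided Eq. (2) is kept. In particular, Alg. 1 never returns a wrong number in this case, and it returns $0$ when $\tau=r=0$.*

## 5 Related Work

Kuroki and Pearl [2] and Miao et al. [3] developed identification from proxies in non-parametric models. Vollmer et al. [15] treat a single proxy with a known error mechanism. Within lvLiNGAM, the formula $f$ is due to Kivva et al. [5], and the use of a cumulant ratio as in $g$ appears in [12, 8]. Tramontano et al. [6] handle an edge $Z\to T$ by subtracting multiples of $Z$ from the treatment and the outcome. The closest work is that of Li and Liu [1], to whom the algorithm and its soundness theorem belong. The parameter values in our proof of Thm. 2 are also theirs.

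Each of the two constraints has been studied separately. Chen et al. [8] use the cumulant constraint to distinguish one common noise from two, and Schkoda et al. [13] give rank conditions for more confounders. The independence constraint is a form of the triad constraint of Cai et al. [9]. Dai et al. [14] relate such independences to ranks of submatrices of the mixing matrix. Our Lem. 1 is the familiar fact that a single parity check defines a code of minimum distance two. Our contribution is to use this count to characterize the two constraints jointly (Lem. 2), and to verify the algorithm from that characterization.

The exchange of noises in Thm. 3 goes back to Hoyer et al. [4] and Salehkaleybar et al. [10], and it is the construction used in [1, Eq. (6)]. We add the check that it preserves the assumptions. Tramontano et al. [11] give graphical criteria for generic identifiability in arbitrary lvLiNGAMs. Those criteria rest on the identifiability of overcomplete independent component analysis. They do not say what Alg. 1 returns, so they do not yield Thm. 4.

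## 6 Conclusion

The span of the observed variables does not depend on the edges among them, and it contains no single noise. These two facts reduce the constraints of Li and Liu's algorithm to one pattern of noises, from which its soundness follows without going through the eight structures.

**Limitations.** The count uses three observed variables and four noises. We do not reprove the extensions in [1, Sec. 4], which concern several confounders and proxies that need not be children of $L$. All our statements concern population distributions.

## A Important Lemmas

The three variables in (5) lie in $\mathcal H$ and are linearly independent. So they form a basis of $\mathcal H$, and so do $T,O,Z$. Every triple in Alg. 1 arises from $(T,O,Z)$ by reordering and by subtracting multiples of one member from the others. It is therefore a basis for all values of its parameters. We write $u_k,v_k,w_k$ for the coefficients of $\epsilon_k$ in $U,V,W$.

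**Lemma 1.** *Every nonzero member of $\mathcal H$ contains at least two noises.*

*Proof.* Expand it in the basis (5). If only one basis element occurs, it contains both noises of that element. Otherwise it contains at least two of $\epsilon_T,\epsilon_O,\epsilon_Z$. □

**Lemma 2.** *Let $(U,V,W)$ be a basis of $\mathcal H$.*

1. *If $\mathsf I(U,V,W)$ holds, then $W$ contains exactly two noises, and $U-cV$ avoids both for some $c\neq0$.*
2. *If $\mathsf I(U,V,W)$ and $\mathsf K(V,W)$ hold, then the triple is isolated.*
3. *If the triple is isolated, then $\mathsf I(U,V,W)$, $\mathsf K(U,W)$ and $\mathsf K(V,W)$ hold.*

*Proof.* (1) Let $c=\operatorname{Cov}(U,W)/\operatorname{Cov}(V,W)\neq0$. The nonzero variables $U-cV$ and $W$ are independent, so by Darmois–Skitovitch they contain no common noise. By Lem. 1, each contains at least two of the four noises, hence exactly two.

(2) Let $\epsilon_i,\epsilon_j$ be the noises of $W$. By Eq. (4),

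$$
C_{3,1}(V,W)\,C_{1,3}(V,W)-C_{2,2}(V,W)^2=\kappa_i\kappa_j\,w_iw_j\,v_iv_j\,(v_iw_j-v_jw_i)^2.\tag{6}
$$

Suppose that $v_iw_j=v_jw_i$. Then $V-dW$ avoids $\epsilon_i$ and $\epsilon_j$ for some $d$, as does $U-cV$. These two variables are linearly independent, so they span the plane of the other two noises. That puts a single noise in $\mathcal H$, contrary to Lem. 1.

Hence $v_iw_j\ne v_jw_i$, and $\mathsf K(V,W)$ forces exactly one of $v_i,v_j$ to vanish. Since $(u_i,u_j)=c\,(v_i,v_j)$ with $c\ne0$, the triple is isolated.

(3) Let $\epsilon_i$ be shared and $\epsilon_j$ private. The covariances $\operatorname{Cov}(U,W)=u_iw_i\sigma_i^2$ and $\operatorname{Cov}(V,W)=v_iw_i\sigma_i^2$ are nonzero. The combination in Def. 2 is a multiple of $v_iU-u_iV$, which avoids both noises of $W$ and so is independent of $W$. Since $u_j=v_j=0$, Eq. (6) and its analogue for $U$ give both cumulant constraints. □

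**Lemma 3.** *Let $(U,V,W)$ be isolated, with $\epsilon_L,\epsilon_Z$ as the noises of $W$. If $u_O=0$, $u_T=1$ and $v_T=m$, then $f(U,V,W)=m$.*

*Proof.* Let $\epsilon_i$ be the shared noise, so that $U=u_i\epsilon_i+\epsilon_T$. Eq. (4) gives $g(U,W)=\operatorname{sgn}(u_iw_i)\sqrt{u_i^2/w_i^2}=u_i/w_i$. Hence $U-g(U,W)W$ equals $\epsilon_T$ plus a multiple of the private noise, which $U$ and $V$ avoid. Its covariances with $V$ and $U$ are therefore $m\sigma_T^2$ and $\sigma_T^2$. □

## B Proof of Theoretical Results in Sec. 3.2

### Proof of Theorem 1

In Steps 2–5, fix any parameters that satisfy the constraints. The triple is then isolated by Lem. 2(2).

**Step 1: $(T,O,Z)$.** By Lem. 2(1), $Z$ contains only $\epsilon_L$ and $\epsilon_Z$, so $r=s=0$. Moreover, for some $c\ne0$, both noises are absent from

$$T-cO=(1-c\tau)(\alpha L+pZ+\epsilon_T)-c\,(\beta L+qZ+\epsilon_O).$$

Since $L$ and $Z$ are linearly independent combinations of these two noises, $(1-c\tau)(\alpha,p)=c\,(\beta,q)$. Thus $\alpha q=\beta p$, and Asmp. 1 forces $p=q=0$. The triple is then isolated with private noise $\epsilon_Z$, and Lem. 3 gives the output $m$.

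**Step 2: $(Z,T,O-\lambda T)$.** Between them, $Z$ and $T$ contain $\epsilon_L,\epsilon_T,\epsilon_Z$. So the private noise is $\epsilon_O$, and $s=0$.

Suppose that $r\ne0$. Then $T=\alpha\epsilon_L+\epsilon_T$ by Eq. (2), and $Z$ contains both of these noises. Besides $\epsilon_O$, the variable $W$ contains only the shared noise, which is one of the two. Subtracting from $W$ the nonzero multiple of $T$ that cancels this noise introduces the other. The result is an isolated triple with a different $\lambda$, which by Lem. 2(3) contradicts uniqueness.

So $r=s=0$. Now $T$ contains $\epsilon_T$ and $Z$ avoids it, so $\epsilon_T$ is neither private nor shared. Hence $W$ avoids $\epsilon_T$, and $\lambda=m$ by Eq. (3).

**Step 3: $(Z,O-\lambda T,T)$.** The two noises of $W=T$ must be $\epsilon_L$ and $\epsilon_T$. Since $Z$ contains $\epsilon_L$, the private noise is $\epsilon_T$. As $Z$ avoids it, $r=0$. As $O-\lambda T$ avoids it, $\lambda=m$.

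**Step 4: $(T,O,Z-\lambda O)$.** Between them, $T$ and $O$ contain $\epsilon_L,\epsilon_T,\epsilon_O$. So the private noise is $\epsilon_Z$, and $p=q=0$. Thus

$$W=(\gamma+r\alpha)\epsilon_L+r\epsilon_T+\epsilon_Z+(s-\lambda)O.$$

The noise $\epsilon_O$ is not shared, because $T$ avoids it. So $W$ avoids it, and $\lambda=s$. By Asmp. 1, $\gamma+r\alpha\ne0$. Since $W$ contains only two noises, $r=0$. Lem. 3 gives the output $m$.

**Step 5: $(T-\lambda_1Z,O-\lambda_2Z,Z)$.** The two noises of $W=Z$ must be $\epsilon_L$ and $\epsilon_Z$, so $r=s=0$. Subtracting multiples of $Z$ then leaves the coefficients of $\epsilon_T$ and $\epsilon_O$ unchanged. Lem. 3 gives the output $m$. □

### Proof of Theorem 2

Let $r=0$. By Eq. (2), either $p=q=0$ or $s=0$.

If $p=q=0$, take $\lambda=s$ in Step 4. Then $W=\gamma\epsilon_L+\epsilon_Z$, while $T$ and $O$ contain $\epsilon_L$ and avoid $\epsilon_Z$.

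If $s=0$, take $\lambda_1=p$ and $\lambda_2=q+\tau p$ in Step 5. Then

$$U=\alpha\epsilon_L+\epsilon_T,\qquad V=(\beta+\tau\alpha)\epsilon_L+\tau\epsilon_T+\epsilon_O,\qquad W=\gamma\epsilon_L+\epsilon_Z,$$

and $\beta+\tau\alpha\ne0$ by Asmp. 1.

In both cases the triple is isolated, and Lem. 2(3) applies. □

### Proof of Theorem 3

Since $r\ne0$, we have $p=0$. Put $L'=\epsilon_L'=\epsilon_T/\alpha$ and $\epsilon_T'=\alpha\epsilon_L$. Then $T=\alpha L'+\epsilon_T'$ and $L=T/\alpha-L'$. Substituting for $L$ in Eq. (1) shows that the same variables $T,O,Z$ obey Eq. (1) with noises $\epsilon_L',\epsilon_T',\epsilon_O,\epsilon_Z$, with $\alpha,p,q,s$ unchanged, and with

$$\beta'=-\beta,\qquad\gamma'=-\gamma,\qquad\tau'=\tau+\beta/\alpha,\qquad r'=r+\gamma/\alpha.\tag{7}$$

The new effect is $\tau'+qr'=m+(\beta+q\gamma)/\alpha$, which differs from $m$ by Asmp. 1. It remains to check the assumptions.

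- *Asmp. 1.* The map (7) is rational over $\mathbb Q$ and is its own inverse. The old and new edge coefficients thus generate the same field and are equal in number, so the new ones are algebraically independent too. In particular they are nonzero, and the structure is unchanged.
- *Asmp. 2.* The noises have only been permuted and rescaled.
- *Asmp. 3.* For an observed $V$, the terms $m_{VX}^4\kappa_X$ are the same as before, with the labels $L$ and $T$ exchanged. Both $L$ and $T$ are ancestors of $O$ and of $Z$, so the sums for $O$ and $Z$ are merely permuted. The two-term sum for $T$ is unchanged. Each remaining sum consists of one nonzero term. □

### Proof of Theorem 4

If $r=0$, the algorithm returns a number by Thm. 2, and this number is $m$ by Thm. 1. The conditions and outputs depend only on the distribution of $(T,O,Z)$. Hence Thm. 1 shows that the same number is the effect in every other model with this distribution that satisfies Asmps. 1 and 2. So $m$ is identifiable.

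If $r\neq0$, no condition holds by Thm. 1, so the algorithm reports unidentifiability. The report is correct by Thm. 3. □

**Remark 2.** When the structure is unknown, it matters that competing models also obey Asmp. 1. In structure (d), the map (7) produces an observationally equivalent model of structure (h) with a different effect. Asmp. 1 excludes that model, because $\gamma'+r'\alpha=0$.

## C Proof of the Extensions

### Proof of Corollary 1

For Steps 4 and 5, both directions appear in the proofs of Thms. 1 and 2. It remains to treat Steps 1–3.

"Only if": Step 1 was settled in the proof of Thm. 1. In Step 2 we found $r=s=0$ and $\lambda=m=\tau$. Then $W=(\beta+q\gamma)\epsilon_L+q\epsilon_Z+\epsilon_O$ with $\beta+q\gamma\neq0$. As $W$ contains only two noises, $q=0$. In Step 3, $T$ avoids $\epsilon_Z$ and $Z$ avoids $\epsilon_T$, so $p=r=s=0$.

"If": Take $\lambda=\tau$ in Steps 2 and 3. In the listed cases, the triples of Steps 1, 2 and 3 are isolated, with shared noise $\epsilon_L$ and private noises $\epsilon_Z$, $\epsilon_O$ and $\epsilon_T$, respectively. Lem. 2(3) gives the constraints. In Step 2 no other $\lambda$ qualifies: $\epsilon_T$ can be neither shared nor private, so Eq. (3) applies. □

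### Proof of Corollary 2

With $\tau=0$, Eq. (2) still ensures that the graph is acyclic and that $T$ avoids $\epsilon_O$. Hence Remark 1 and Eqs. (3) and (5) remain valid. The proofs of Lems. 1–3 and Thms. 1 and 2 make no other use of $\tau\ne0$. □
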